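\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{infone}{(Informal) Theorem \ref{thm:oracle}}
\newtheorem*{inftwo}{(Informal) Theorem \ref{thm:value}}
\newtheorem*{infthree}{(Informal) Theorem \ref{thm:lower}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\mem}{\mathcal{M}}
\newcommand{\Claim}{\mathrm{Claimants}}

\title{Optimal mistake bounds for learning what to remember}
\author{Claude}
\date{Autonomous unpublished manuscript}

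\begin{document}
\maketitle

\begin{abstract}
We study the lifelong learning model of Bhattacharjee and Mahajan, where a learner with bounded memory reads a stream of facts and questions and competes with $N$ experts that store $M$ facts each. If the best expert makes $\OPT$ mistakes, their algorithms make $O(\OPT\log N+M\log N)$ mistakes, and their lower bound is $\Omega(\OPT+M\log N)$. We close this gap. With room for $2M$ facts, a deterministic learner can make at most $2\,\OPT+(4M+2)\ln N$ mistakes given an oracle for the experts' memories, and at most $3\,\OPT+9M\ln N$ mistakes against value-based experts with no oracle. For every memory size $B\ge M$ and every $N>B$, we show that the best possible coefficient of $\OPT$ in both settings is exactly $(B+1)/(B+1-M)$. In the oracle setting we also determine the minimax number of mistakes, up to absolute constants, for all $M\le B\le NM/2$.
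\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

An agent that runs for a long time sees more than it can store. It has to discard information before knowing whether that information will be needed, and it cannot get back what it has discarded. It may have several plausible policies for making these choices, with only experience to tell it which is best.

\citet{BM22} turned this situation into an online learning problem. Each step of their game is of one of two kinds:
\begin{itemize}
\item a \emph{teaching} step, which presents a question together with its answer, or
\item an \emph{evaluation} step, which poses a question and charges a mistake to everyone who has not kept its answer.
\end{itemize}
There are $N$ experts, each a retention policy with room for $M$ facts, and $\OPT$ denotes the number of mistakes of the best one so far. Bhattacharjee and Mahajan give two deterministic algorithms with the mistake bound
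\begin{equation}\label{eq:old}
6\,\OPT\lceil\log N\rceil+6M\lceil\log N\rceil .
\end{equation}
The first stores $2M$ facts and uses an oracle that reports whether a given expert holds a given fact. The second uses $4M$ memory and no oracle. It applies to \emph{value-based} experts, which keep the $M$ best facts under a fixed ranking, and it assumes that every question has been taught before it is posed. They also show that $\Omega(\OPT+M\log N)$ mistakes are unavoidable with $O(M)$ memory. This leaves open whether the factor $\log N$ in front of $\OPT$ is needed, and how the answer depends on the size of the learner's memory.

\paragraph{Some difficulties:}
The weighted majority algorithm \citep{LW94} is analyzed by showing that every mistake of the learner destroys a fixed fraction of the total weight of the experts. Here that statement fails for two reasons, both identified by \citet{BM22}.
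\begin{enumerate}
\item A fact is discarded under one set of weights and requested under another. By the time of the request, almost all the weight may belong to experts that kept it.
\item Without an oracle, the learner cannot be sure which experts were wrong. An expert may escape a penalty merely because the learner has lost the evidence against it.
\end{enumerate}
Their remedy for the first problem is to use weights in $\{0,1\}$ that rarely change and are occasionally reset. This is where the extra logarithm enters.

\subsection{Our Contributions}

We allow the learner an arbitrary memory size $B\ge M$, and write
\[
\rho=\frac{B+1}{B+1-M}.
\]
Thus $\rho<2$ when $B=2M$, and $\rho=M+1$ when $B=M$.

We begin with the oracle setting. Our learner uses multiplicative weights, and when its memory overflows it drops the fact with the smallest weighted vote. An individual mistake may destroy no weight at all. Nevertheless, we prove that for a suitable learning rate the total weight after $L$ mistakes obeys \emph{exactly} the bound that would hold if the first difficulty did not exist.

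\begin{infone}
With the oracle and $B\ge M$ memory, a deterministic learner can guarantee at all times at most
\[
\rho\,\OPT+O\bigl(\rho\sqrt{\OPT\log N}+B\log N\bigr)
\]
mistakes. With $B=2M$ it can guarantee at most $2\,\OPT+(4M+2)\ln N$ mistakes.
\end{infone}

In particular, if some expert is perfect, then $O(M\log N)$ mistakes are achievable with no more memory than a single expert has.

We then remove the oracle for value-based experts. We handle the second difficulty by capping the total credit that apparently correct experts can receive for one question. No assumption on the adversary is needed.

\begin{inftwo}
For value-based experts, a deterministic learner with $B\ge M$ memory and no oracle can guarantee at all times at most
\[
\rho\,\OPT+O\bigl(\rho\sqrt{M\,\OPT\log N}+\rho M\log N\bigr)
\]
mistakes. With $B=2M$ it can guarantee at most $3\,\OPT+9M\ln N$ mistakes.
\end{inftwo}

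Finally, we show that the dependence on $\rho$ cannot be improved.

\begin{infthree}
If $N>B$, there are $N$ value-based experts against which every deterministic learner with $B$ memory and the oracle can be forced to make $\rho k$ mistakes while $\OPT\le k$. If $B=O(M)$ and $N$ is at least a fixed polynomial in $B$ and $k$, a further $\Omega(\rho\sqrt{k\log N}+M\log N)$ mistakes can be forced.
\end{infthree}

In that range all three terms of Theorem~\ref{thm:oracle} are therefore necessary. The formal statements also cover small $N$ and large $B$. Together they show (Corollary~\ref{cor:minimax}) that for all $M\le B\le NM/2$, the minimax number of mistakes with the oracle is
\[
\Theta\left(\min\{N,\rho\}\,\OPT+\frac{M\log N}{\log(2B/M)}\right).
\]
For value-based experts we attain this order without the oracle whenever $B\ge(1+\delta)M$ for a fixed $\delta>0$. When $B-M=o(M)$ and there is no oracle, we obtain the optimal coefficient $\rho$ for $N>B$, but we do not determine the additive term.

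\subsection{Related Work}

The closest work is \citet{BM22}, and we know of no later improvement of \eqref{eq:old}. Besides the model, we take three ideas from that paper: counting votes against the experts' capacity, estimating the cutoff of a value-based expert from the facts in the learner's memory, and the block construction that forces $\Omega(M\log N/\log(2B/M))$ mistakes. A separate line of work limits the space available for tracking the experts' performance \citep{SWXZ22,PR23}. That resource is different from the number of stored facts.

The problem resembles paging, and $\rho$ resembles the ratio $B/(B-M+1)$ of \citet{ST85}. In paging, however, every load is paid for, whereas our experts load facts for free at teaching steps. \citet{FKLMSY91} show how to combine $N$ paging algorithms deterministically at the price of a factor $N$. \citet{BB00} combine online algorithms by following a random one and switching rarely; see \citet{ACEPS23} for extensions. Since a switch costs at most $M$ mistakes here, their method gives $(1+\varepsilon)\OPT+O(M\log N/\varepsilon)$ \emph{expected} mistakes with $M$ memory and the oracle, against an \emph{oblivious} adversary. Scaling the learning rate with the inverse switching cost is also their idea. Our guarantees, like \eqref{eq:old}, are deterministic and hold against an adversary that sees the learner's memory. By Theorem~\ref{thm:lower}, no coefficient below $\rho$ is then possible when $N>B$.

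Evicting by a weighted vote of caching policies has been studied experimentally, for instance by \citet{GWBA02}, who also allow discarded objects to be fetched again. Our contribution in Theorem~\ref{thm:oracle} is the analysis of such a rule.

The time between discarding a fact and being asked for it is a form of delayed feedback. In general, a delay of $M$ rounds multiplies adversarial regret by about $\sqrt M$ \citep{WO02,JGS13}. Theorem~\ref{thm:oracle} avoids this factor by using the fact that delayed items occupy the experts' memory. The capped update of Theorem~\ref{thm:value} is related to the Soft-Bayes update of \citet{OLL17}. The doubling trick is standard \citep{CBL06}, as is the link between deterministic mistake bounds and binomial tails \citep{CFHW96}, which underlies the last part of Theorem~\ref{thm:lower}.

\section{Setting}\label{sec:setting}

We use the framework of \citet{BM22}. Each question in a set $\Qcal$ has a fixed answer, and we write $q$ both for a question and for the fact consisting of that question and its answer. The learner has a memory $\mem$, and each expert $e$ in a set $\Ecal$ of size $N$ has a memory $\mem_e$ of at most $M$ facts. All memories start empty. Figure~\ref{fig:game} gives the protocol.

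\begin{figure}[ht]
\begin{tcolorbox}
In step $t=1,2,\ldots$
\begin{enumerate}
\item The adversary selects $q^{(t)}\in\Qcal$ and declares a teaching step or an evaluation step.
\item In an evaluation step, the learner makes a mistake if $q^{(t)}\notin\mem$, and expert $e$ makes a mistake if $q^{(t)}\notin\mem_e$.
\item In either case the fact $q^{(t)}$ is now available. Each expert replaces $\mem_e$ by a subset of $\mem_e\cup\{q^{(t)}\}$ of size at most $M$.
\item The learner replaces $\mem$ by a subset of $\mem\cup\{q^{(t)}\}$.
\end{enumerate}
\end{tcolorbox}
\caption{The question-answering game.}\label{fig:game}
\end{figure}

\begin{definition}[Memory and Mistakes]
A learner \emph{uses $B$ memory} if $|\mem|\le B$ at the end of every step. At any given time, $L$ is the number of mistakes the learner has made, and $\OPT$ is the smallest number of mistakes made by an expert.
\end{definition}

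\begin{remark}[Auxiliary state]
As in \citet{BM22}, the learner may also keep bookkeeping information other than facts. Our algorithms keep $O(N)$ numbers: one weight and at most one threshold per expert, and a constant number of others.
\end{remark}

Throughout, $N\ge2$ and $B\ge M\ge1$ are integers, and
\[
s=B+1-M,\qquad \theta=\frac{M}{B+1},\qquad \rho=\frac{B+1}{s}=\frac1{1-\theta},\qquad \Lambda=1+\ln N .
\]

\section{Upper Bound: Unrestricted Expert Access Oracle}\label{sec:oracle}

In this section the experts are arbitrary, and the learner observes them through the oracle of \citet{BM22}.

\begin{definition}[Unrestricted Expert Access Oracle]
Given an expert $e$ and a question $q$, the oracle reports whether $q\in\mem_e$ at that moment.
\end{definition}

As in that paper, the learner may call the oracle both before and after the experts update their memories.

\begin{theorem}[Upper Bound: Arbitrary Experts]\label{thm:oracle}
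Algorithm~\ref{alg:vote} uses $B$ memory and $O(N)$ auxiliary state. For any $N$ experts with $M$ memory and any adversary, the following hold at all times.
\begin{enumerate}
\item[(a)] If $0<\gamma\le 1/(2s)$, then
\[
L\le\rho(1+\gamma)\,\OPT+\frac{\rho}{\gamma}\ln N .
\]
\item[(b)] With restarts, on a schedule that does not require knowing $\OPT$,
\[
L\le\rho\,\OPT+12\rho\sqrt{\Lambda\,\OPT}+144(B+1)\Lambda .
\]
\item[(c)] If $N\le B+1$ and $\gamma=N/(3(B+1))$, then $L\le 3N\cdot\OPT+6(B+1)\ln N$.
\item[(d)] If $B\ge2M$ and $\gamma=1-(2\theta)^{1/M}$, then
\[
L\le 2\,\OPT+\frac{2M\ln N}{\ln\bigl((B+1)/(2M)\bigr)} .
\]
\end{enumerate}
\end{theorem}

For $\gamma=1/(2s)$ the additive term in (a) is $2(B+1)\ln N$. If moreover $B=2M$, then $\rho(1+\gamma)=\frac{(2M+1)(2M+3)}{2(M+1)^2}<2$, which gives the bound in the abstract. The theorem is proved in Section~\ref{sec:proof-oracle}.

\subsection{Weighted Vote Eviction algorithm}

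\begin{algorithm}[ht]
\caption{Weighted Vote Eviction, with parameter $\gamma\in(0,1)$}\label{alg:vote}
Set $\beta=1-\gamma$, and $w_e=1$ for all $e\in\Ecal$\;
\For{$t=1,2,\ldots$}{
  \If{this is an evaluation step and $q^{(t)}\notin\mem$}{
    Set $w_e=\beta w_e$ for every $e$ with $q^{(t)}\notin\mem_e$\;
  }
  Wait for the experts to update their memories\;
  Add $q^{(t)}$ to $\mem$\;
  \If{$|\mem|=B+1$}{
    Delete a fact $q\in\mem$ that minimizes $\sum_{e:\,q\in\mem_e}w_e$\;
  }
}
\end{algorithm}

We call $\sum_{e:\,q\in\mem_e}w_e$ the \emph{vote} of $q$. Ties are broken by any fixed rule. Weights change only when the learner makes a mistake.

Each expert votes for at most $M$ of the $B+1$ candidates, so the deleted fact has at most a $\theta$ fraction of the total weight. If it were requested at once, the total weight would be multiplied by at most $1-\gamma/\rho$. The request may instead come much later, after the weights have shifted. But an expert that answers the late request must keep the fact for the whole wait, and so has one vote fewer to spend on the learner's candidates. Hence, when many popular facts are waiting to be requested, the next deleted fact has an unusually small vote. Lemma~\ref{lem:weight} shows that this gain pays for the shift in the weights.

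\section{Upper Bound: Value-based Experts}\label{sec:value}

We now drop the oracle and consider the class of experts introduced for this purpose by \citet{BM22}.

\begin{definition}[Value-based Expert]
An expert $e$ is \emph{value-based} if there is an injective function $v_e:\Qcal\to\mathbb N$ such that, after every step, $\mem_e$ consists of the $M$ facts of largest value among those that have appeared (or all of them, if fewer than $M$ have appeared).
\end{definition}

The learner can evaluate the functions $v_e$ but cannot inspect the memories $\mem_e$. An adversary is called \emph{sequential} if it only evaluates questions that it has taught earlier. Bhattacharjee and Mahajan assume a sequential adversary for their upper bound. We do not, and a fact counts as having appeared after a step of either kind.

\begin{theorem}[Upper Bound: Value-based Experts]\label{thm:value}
Algorithm~\ref{alg:cap} uses $B$ memory, $O(N)$ auxiliary state and no oracle. For any $N$ value-based experts with $M$ memory and any adversary, the following hold at all times.
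\begin{enumerate}
\item[(a)] If $\tau=\theta$ and $0<\gamma\le1/(2M)$, then
\[
L\le\frac{1}{1-\gamma M}\left(\rho(1+\gamma)\,\OPT+\frac\rho\gamma\ln N\right).
\]
\item[(b)] With restarts, on a schedule that does not require knowing $\OPT$,
\[
L\le\rho\,\OPT+12\rho\sqrt{(M+1)\Lambda\,\OPT}+144\rho(M+1)\Lambda .
\]
\item[(c)] If $B\ge2M$, then for suitable $\gamma$ and $\tau$ depending only on $B$ and $M$,
\[
L\le4\,\OPT+\frac{8M\ln N}{\ln\bigl((B+1)/(2M)\bigr)} .
\]
\end{enumerate}
\end{theorem}

For $B=2M$ and $\gamma=1/(3M)$ we have $\rho(1+\gamma)=\frac{6M^2+5M+1}{3M^2+3M}\le2$, so (a) gives $L\le3\,\OPT+9M\ln N$. The theorem is proved in Section~\ref{sec:proof-value}.

\subsection{Capped Credit algorithm}

\begin{algorithm}[ht]
\caption{Capped Credit, with parameters $\gamma,\tau\in(0,1)$}\label{alg:cap}
Set $\beta=1-\gamma$, $\lambda=\beta+\gamma\tau$ and $Z=N$\;
Set $w_e=1$ and $T_e=0$ for all $e\in\Ecal$\;
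\For{$t=1,2,\ldots$}{
  \If{this is an evaluation step and $q^{(t)}\notin\mem$}{
    Set $\Claim=\{e: v_e(q^{(t)})\ge T_e\}$ and $y=\sum_{e\in\Claim}w_e$\;
    Set $w_e=\beta w_e$ for every $e\notin\Claim$\;
    Set $w_e=\bigl(\beta+\gamma\min\{1,\tau Z/y\}\bigr)w_e$ for every $e\in\Claim$\;
    Set $Z=\lambda Z$\;
  }
  Add $q^{(t)}$ to $\mem$\;
  \If{$|\mem|=B+1$}{
    For every $e$, set $T_e=\max\{T_e,\ \text{the $M$th largest value of $v_e$ on $\mem$}\}$\;
    Delete a fact $q\in\mem$ that minimizes $\sum_{e:\,v_e(q)\ge T_e}w_e$\;
  }
}
\end{algorithm}

Following \citet{BM22}, the algorithm keeps a threshold $T_e$ below which expert $e$ certainly holds nothing. A claimant is an expert that this test does not rule out. Every correct expert is a claimant, but many claimants may be wrong.

The new ingredient is the weight update. It takes a $\gamma$ fraction of every expert's weight and then refunds the claimants, with the total refund capped at $\gamma\tau Z$. This keeps the total weight below $Z=N\lambda^L$ however many claims are false. The cap may penalize a correct expert, but only to the extent that $Z$ has fallen since the fact was deleted. An expert holds at most $M$ deleted facts at a time, and this bounds its total penalty.

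\section{Lower Bound}\label{sec:lower}

Say that \emph{$x$ mistakes can be forced} for parameters $(N,M,B,k)$ if there are $N$ value-based experts with $M$ memory that have the following property. Against every deterministic learner with $B$ memory, the oracle and unlimited auxiliary state, some sequential adversary reaches $L\ge x$ with $\OPT\le k$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k\ge0$ be an integer and let $r=\lceil 2B/M\rceil$. The following numbers of mistakes can be forced.
\begin{enumerate}
\item[(a)] For every $N$: the larger of $\min\{N,\lfloor\rho\rfloor\}\,k$ and $\frac M2\lfloor\log_rN\rfloor$.
\item[(b)] For $N\ge B+1$: $\rho k$.
\item[(c)] For $k\ge1$ and $N\ge((B+1)(k+1))^{24}$:
\[
\Bigl\lfloor\rho k+\frac\rho2\sqrt{\theta k\ln N}\Bigr\rfloor+\frac M2\Bigl\lfloor\frac12\log_rN\Bigr\rfloor .
\]
\end{enumerate}
\end{theorem}

The second quantity in (a) is essentially the bound of \citet{BM22}. We have not optimized the exponent in (c). The proof, in Section~\ref{sec:proof-lower}, uses an adversary that looks only at the learner's current memory. It therefore applies equally to a randomized learner whose memory the adversary can see.

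Let $L^*(k)$ be the best mistake bound that a deterministic learner with $B$ memory and the oracle can guarantee, over all sets of $N$ experts with $M$ memory and all finite streams with $\OPT\le k$.

\begin{corollary}[Minimax Mistakes]\label{cor:minimax}
\leavevmode
\begin{enumerate}
\item[(a)] If $M\le B\le NM/2$, then, with absolute implied constants,
\[
L^*(k)=\Theta\left(\min\{N,\rho\}\,k+\frac{M\log N}{\log(2B/M)}\right).
\]
If also $B\ge(1+\delta)M$, this order is attained for value-based experts without the oracle, with a constant depending only on $\delta>0$.
\item[(b)] If $N\ge B+1$, then $\lim_{k\to\infty}L^*(k)/k=\rho$. The same holds for value-based experts without the oracle.
\item[(c)] If $B\le cM$, $k\ge1$ and $N\ge((B+1)(k+1))^{24}$, then, with constants depending only on $c$,
\[
L^*(k)=\rho k+\Theta\bigl(\rho\sqrt{k\log N}+M\log N\bigr).
\]
\end{enumerate}
\end{corollary}

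\section{Proofs}

We prove the three theorems in order. Lemmas~\ref{lem:pending} and~\ref{lem:restart} apply to both algorithms and are used again for Theorem~\ref{thm:value}. The claims about memory and auxiliary state can be read off the algorithms, so only the mistake bounds need proof.

\subsection{Proof for Theorem \ref{thm:oracle}}\label{sec:proof-oracle}

To allow for restarts, we analyze a \emph{run}: an execution of either algorithm, with fixed parameters, that begins after some step $t_0\ge0$. At the start of a run all weights are set to $1$, and $Z$ is set to $N$ in Algorithm~\ref{alg:cap}. The memory and thresholds are kept from the earlier steps. Put $h=0$ if $t_0=0$, and $h=M$ otherwise.

Fix a run and a time within it, and number the learner's mistakes in the run so far by $1,\ldots,L$.

\begin{definition}[Pending and Inherited Mistakes]
For mistake $i$, let $b_i$ be the step at which it occurs, $q_i$ its question, and $A_i$ the set of experts that are correct at that step. Let $a_i$ be the last step before $b_i$ at which the learner deleted $q_i$, with $a_i=0$ if there is none. Mistake $i$ is \emph{pending at $t$} if $a_i\le t<b_i$. It is \emph{inherited} if $a_i\le t_0$.
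\end{definition}

These notions are defined in hindsight and are used only in the analysis.

\begin{lemma}[Pending Mistakes Occupy Memory]\label{lem:pending}
For every $t\ge0$ the following hold.
\begin{enumerate}
\item[(i)] If $i$ is pending at $t$, then at the end of step $t$ we have $q_i\notin\mem$, and $q_i\in\mem_e$ for all $e\in A_i$.
\item[(ii)] Distinct mistakes pending at $t$ have distinct questions.
\item[(iii)] Each expert lies in $A_i$ for at most $M$ mistakes $i$ pending at $t$, and for at most $h$ inherited mistakes $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fact $q_i$ does not appear at any step strictly between $a_i$ and $b_i$. Otherwise the learner would add it at that step and, since it is missing at $b_i$, would delete it again before $b_i$, contrary to the choice of $a_i$. So nobody can acquire $q_i$ in this interval. The learner lacks it at the end of step $a_i$, and the experts in $A_i$ hold it at the end of step $b_i-1$. This proves (i).

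If $i$ is pending at $t$, then $b_i$ is the first appearance of $q_i$ after step $t$. Thus $q_i$ determines $i$, which proves (ii).

The first claim of (iii) follows from (i), (ii) and $|\mem_e|\le M$. Inherited mistakes are pending at $t_0$, and all memories are empty at time $0$. This gives the second claim.
\end{proof}

We now come to the main lemma. It bounds the total weight without requiring progress from any single mistake.

\begin{lemma}[Total Weight Bound]\label{lem:weight}
Let $\gamma,\tau\in(0,1)$, $\beta=1-\gamma$ and $\lambda=\beta+\gamma\tau$. Suppose that
\begin{equation}\label{eq:cond}
\tau\lambda^{n-1}\ \ge\ \min\Bigl\{\frac{M}{B+n},\ 1-\frac1N\Bigr\}
\qquad\text{for all integers } 1\le n<\frac{M\lambda}{\tau}.
\end{equation}
Then after $L$ mistakes in a run of Algorithm~\ref{alg:vote}, we have $\sum_e w_e\le N\lambda^{L-h}$.
\end{lemma}

\begin{proof}
For $P\subseteq\{1,\ldots,L\}$ and $A\subseteq\Ecal$, define
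\[
w_P(e)=\beta^{|\{i\in P:\ e\notin A_i\}|},\qquad w_P(A)=\sum_{e\in A}w_P(e),\qquad W(P)=w_P(\Ecal).
\]
These are the weights obtained by charging only the mistakes in $P$. Call $P$ \emph{closed} if $i\in P$ and $b_j\le a_i$ imply $j\in P$. We prove the stronger statement that
\begin{equation}\label{eq:closed}
W(P)\le N\lambda^{|P|-h}\qquad\text{for every closed } P .
\end{equation}
The lemma is the case $P=\{1,\ldots,L\}$.

Suppose that $P$ is a closed set of smallest size violating \eqref{eq:closed}. If all its members were inherited (in particular, if it were empty), Lemma~\ref{lem:pending}(iii) and $\beta\le\lambda\le1$ would give
\[
W(P)\le N\beta^{\max\{0,|P|-h\}}\le N\lambda^{|P|-h}.
\]
So if we choose $f\in P$ with $a_f$ as large as possible and put $a=a_f$, then $a>t_0$. Let
\[
Q=\{j: b_j\le a\},\qquad F=P\setminus Q,\qquad n=|F| .
\]
Since $P$ is closed, $Q\subseteq P$. We have $f\in F$, and every $g\in F$ is pending at $a$, because $a_g\le a<b_g$. Every set $P'$ with $Q\subseteq P'\subseteq P$ is closed, since $i\in P'$ and $b_j\le a_i$ imply $j\in Q$. By minimality, \eqref{eq:closed} holds for $Q$ and for each $P\setminus\{g\}$ with $g\in F$. It fails for $P$, so
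\begin{equation}\label{eq:minimal}
W(P)>\lambda^nW(Q),\qquad\text{and}\qquad W(P)>\lambda W(P\setminus\{g\})\quad\text{for all } g\in F .
\end{equation}

\emph{Step 1: every mistake in $F$ has heavy support.}
Let $g\in F$. The weights $w_P$ and $w_{P\setminus\{g\}}$ agree on $A_g$ and differ by the factor $\beta$ elsewhere. Hence
\[
W(P)=\beta\,W(P\setminus\{g\})+\gamma\,w_P(A_g).
\]
By \eqref{eq:minimal}, $\gamma\,w_P(A_g)>(1-\beta/\lambda)W(P)$. As $\lambda-\beta=\gamma\tau$, this says
\begin{equation}\label{eq:heavyP}
w_P(A_g)>\frac\tau\lambda\,W(P).
\end{equation}
Since $w_Q\ge w_P$ pointwise, \eqref{eq:minimal} and \eqref{eq:heavyP} also give
\begin{equation}\label{eq:heavyQ}
w_Q(A_g)>\tau\lambda^{n-1}W(Q).
\end{equation}

\emph{Step 2: $F$ is small.}
By Lemma~\ref{lem:pending}(iii), $\sum_{g\in F}w_P(A_g)\le M\,W(P)$. Summing \eqref{eq:heavyP} over $F$ therefore yields $n<M\lambda/\tau$. So \eqref{eq:cond} applies to this $n$.

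\emph{Step 3: counting votes at step $a$.}
At step $a$ the algorithm deleted $q_f$ from a set $C$ of $B+1$ candidates. This step belongs to the run, and the weight update comes before the deletion, so the weights in use were exactly $w_Q$.

By Lemma~\ref{lem:pending}(i), for each $g\in F$ the vote of $q_g$ at that moment was at least $w_Q(A_g)$. Every fact in $C$ had a vote at least that of $q_f$. The $n-1$ facts $q_g$ with $g\in F\setminus\{f\}$ are distinct, differ from $q_f$, and do not belong to the resulting memory $C\setminus\{q_f\}$, by Lemma~\ref{lem:pending}(i) and (ii). So they lie outside $C$.

By \eqref{eq:heavyQ}, we have thus found $(B+1)+(n-1)=B+n$ distinct facts, each with vote greater than $\tau\lambda^{n-1}W(Q)$. The votes of all facts sum to at most $M\,W(Q)$. Therefore
\[
\tau\lambda^{n-1}<\frac{M}{B+n}.
\]
Also, the heaviest expert has weight at least $W(Q)/N$ and lacks some fact of $C$. That fact has vote at most $(1-1/N)W(Q)$, so $\tau\lambda^{n-1}<1-1/N$. These two inequalities contradict \eqref{eq:cond}.
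\end{proof}

The next lemma is the usual doubling argument, in the form we need.

\begin{lemma}[Restarts]\label{lem:restart}
Let $u\ge1$ and $0<\gamma_0\le1/(2u)$. Suppose that in every run with $\gamma\le\gamma_0$, at every time and for every expert,
\begin{equation}\label{eq:run}
L\le\rho k+u\gamma L+\frac{\rho\Lambda}{\gamma},
\end{equation}
where $L$ and $k$ count the mistakes of the learner and of that expert within the run. For $j=0,1,\ldots$, let run $j$ use $\gamma_j=2^{-j}\gamma_0$, and end it after the step in which its number of mistakes reaches $\ell_j=\lfloor\rho\Lambda/(u\gamma_j^2)\rfloor$. Then at all times the total number of mistakes is at most
\[
\rho\,\OPT+12\rho\sqrt{u\Lambda\,\OPT}+\frac{72\rho\Lambda}{\gamma_0}.
\]
\end{lemma}

\begin{proof}
Note that $\ell_j\ge1$. In run $j$ the middle term of \eqref{eq:run} is at most $u\gamma_j\ell_j\le\rho\Lambda/\gamma_j$. Let $J$ be the current run and let $L$ now be the total number of mistakes. Summing \eqref{eq:run} over the runs, always for the expert that is currently best overall, gives
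\[
L\le\rho\,\OPT+\sum_{j=0}^J\frac{2\rho\Lambda}{\gamma_j}\le\rho\,\OPT+\frac{4\rho\Lambda}{\gamma_J}.
\]
If $J=0$ we are done. Otherwise $L\ge\ell_{J-1}\ge\rho\Lambda/(8u\gamma_J^2)$, and so $L\le\rho\,\OPT+12\sqrt{u\rho\Lambda L}$. For $x,z\ge0$, the inequality $L\le x+z\sqrt L$ implies $\sqrt L\le\sqrt x+z$, and hence $L\le x+z\sqrt x+z^2$. Thus
\[
L\le\rho\,\OPT+12\rho\sqrt{u\Lambda\,\OPT}+144u\rho\Lambda,
\]
and $u\le1/(2\gamma_0)$ finishes the proof.
\end{proof}

It remains to choose $\tau$ in each regime and check \eqref{eq:cond}.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
An expert with $k$ mistakes in the run has weight at least $\beta^k$. So whenever \eqref{eq:cond} holds, Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:log}
(L-h)\ln\frac1\lambda\le\ln N+k\ln\frac1\beta .
\end{equation}
We have $\ln(1/\lambda)\ge1-\lambda=\gamma(1-\tau)$, and $\ln(1/\beta)\le\gamma(1+\gamma)$ for $\gamma\le1/2$. For such $\gamma$, \eqref{eq:log} implies
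\begin{equation}\label{eq:lin}
L\le h+\frac{1}{1-\tau}\Bigl((1+\gamma)k+\frac{\ln N}{\gamma}\Bigr).
\end{equation}
Below, $n$ is an integer with $1\le n<M\lambda/\tau$, and $x=(n-1)/(B+1)$. Note that $M/(B+n)=\theta/(1+x)$.

\emph{(a)} Take $\tau=\theta$. Then $n<B+1$, so $x\le1$. Also $\lambda=1-\gamma s/(B+1)\ge1-1/(2(B+1))$. Bernoulli's inequality gives
\[
\lambda^{n-1}\ge1-\frac x2\ge\frac1{1+x},
\]
where the last step uses $0\le x\le1$. So \eqref{eq:cond} holds, and \eqref{eq:lin} with $h=0$ is the claim.

\emph{(b)} With the same $\tau$, \eqref{eq:lin} holds for every run with $\gamma\le1/(2s)$. Divide it by $1+\gamma$, and use $1/(1+\gamma)\ge1-\gamma$ and $h\le M\le\rho/\gamma$. This gives \eqref{eq:run} with $u=1$. Apply Lemma~\ref{lem:restart} with $\gamma_0=1/(2s)$, for which $\rho/\gamma_0=2(B+1)$.

\emph{(c)} Take $\tau=1-1/(2N)$, so that $\lambda=1-\gamma/(2N)$. Then $n<2M$, so $x\le2$, and
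\[
\tau\lambda^{n-1}\ge1-\frac{1+\gamma(n-1)}{2N}.
\]
If $\gamma(n-1)\le1$, the right side is at least $1-1/N$. Otherwise it is at least
\[
1-\frac{\gamma(n-1)}{N}=1-\frac x3\ge\frac1{1+x}\ge\frac{M}{B+n},
\]
using $0\le x\le2$. So \eqref{eq:cond} holds. Since $\gamma\le1/3$, \eqref{eq:lin} gives $L\le\frac83N\cdot\OPT+6(B+1)\ln N$.

\emph{(d)} Here $2\theta<1$. Let $\mu=(2\theta)^{1/(2M)}$, so that $\beta=\mu^2$, and take $\tau=\mu/(1+\mu)$. Then $\lambda=\mu^2+(1-\mu)\mu=\mu$ and $n<M(1+\mu)<2M$. Hence
\[
\tau\lambda^{n-1}=\frac{\mu^n}{1+\mu}\ge\frac{\mu^{2M}}2=\theta\ge\frac M{B+n}.
\]
So \eqref{eq:cond} holds, and \eqref{eq:log} reads $L\le2\,\OPT+\ln N/\ln(1/\mu)$, as claimed.
\end{proof}

\subsection{Proof for Theorem \ref{thm:value}}\label{sec:proof-value}

We keep the notation of Section~\ref{sec:proof-oracle}, now for a run of Algorithm~\ref{alg:cap}. In particular, $A_i$ is still the set of experts that are truly correct on mistake $i$. This time the upper bound on the total weight is built into the algorithm, and the work lies in bounding the weight of a good expert from below.

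\begin{lemma}[Invariants]\label{lem:inv}
During a run of Algorithm~\ref{alg:cap} the following hold.
\begin{enumerate}
\item[(i)] Thresholds never decrease, and every weight update multiplies by a factor in $[\beta,1]$.
\item[(ii)] At mistake $i$, $A_i\subseteq\Claim$.
\item[(iii)] Initially, and after each update of $Z$, $\sum_ew_e\le Z$.
\item[(iv)] When a fact $q$ is deleted, $\sum_{e:\,v_e(q)\ge T_e}w_e\le\theta Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. For (ii), suppose that $v_e(q_i)<T_e$ at the start of step $b_i$. Then $T_e$ was set at an earlier step, so $M$ distinct facts of value at least $T_e$ have already appeared. Hence $e$ does not hold $q_i$.

Part (iii) holds at the start of the run. If the total weight before a mistake is $W\le Z$, then afterwards it is $\beta W+\gamma\min\{y,\tau Z\}\le\lambda Z$.

For (iv), the thresholds have just been updated and each $v_e$ is injective. So for each expert at most $M$ of the $B+1$ candidates have value at least $T_e$. The $B+1$ sums being compared therefore total at most $MZ$, and the smallest is at most $\theta Z$.
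\end{proof}

\begin{lemma}[Weight of a Fixed Expert]\label{lem:expert}
Let $e$ be an expert with $k$ mistakes in the run. Let $G$ be the set of mistakes $i$ of the learner that are not inherited and satisfy $e\in A_i$. For $i\in G$, let $d_i=|\{j: a_i<b_j<b_i\}|$. Then $\sum_{i\in G}d_i\le ML$, and
\begin{equation}\label{eq:product}
\beta^{k+h}\prod_{i\in G}\Bigl(\beta+\gamma\min\Bigl\{1,\frac{\tau\lambda^{d_i}}{\theta}\Bigr\}\Bigr)\le N\lambda^L .
\end{equation}
\end{lemma}

\begin{proof}
If $a_i<b_j<b_i$, then $i$ is pending at $b_j$. By Lemma~\ref{lem:pending}(iii), each of the $L$ mistakes $j$ is therefore counted in $d_i$ for at most $M$ members $i$ of $G$. This proves the first claim.

A mistake outside $G$ is either a mistake of $e$, or an inherited mistake with $e\in A_i$. There are at most $k+h$ of these, and each multiplies $w_e$ by at least $\beta$.

Now let $i\in G$. The deletion of $q_i$ at step $a_i$ happened during the run. Let $Z'$ be the value of $Z$ at that deletion. Since then thresholds have not decreased and weights have not increased, so Lemma~\ref{lem:inv}(iv) shows that $y\le\theta Z'$ at mistake $i$. The value of $Z$ used in that update is $\lambda^{d_i}Z'$. Thus $\tau Z/y\ge\tau\lambda^{d_i}/\theta$. By Lemma~\ref{lem:inv}(ii), $e$ is a claimant, so $w_e$ is multiplied by at least the $i$th factor in \eqref{eq:product}.

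The left side of \eqref{eq:product} is therefore at most the final value of $w_e$. By Lemma~\ref{lem:inv}(iii), that value is at most $Z=N\lambda^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\emph{(a)} With $\tau=\theta$, the $i$th factor in \eqref{eq:product} is $\beta+\gamma\lambda^{d_i}$. By the weighted AM--GM inequality this is at least $\lambda^{\gamma d_i}$. Lemma~\ref{lem:expert} then gives $\beta^{k+h}\lambda^{\gamma ML}\le N\lambda^L$. Take logarithms, and use $\ln(1/\lambda)\ge\gamma/\rho$ and $\ln(1/\beta)\le\gamma(1+\gamma)$, to obtain
\begin{equation}\label{eq:valuerun}
(1-\gamma M)L\le\rho(1+\gamma)(k+h)+\frac\rho\gamma\ln N .
\end{equation}
The case $h=0$ is the claim.

\emph{(b)} Divide \eqref{eq:valuerun} by $1+\gamma$. We have $(1-\gamma M)/(1+\gamma)\ge1-\gamma(M+1)$ and $\rho h\le\rho M\le\rho/\gamma$. This gives \eqref{eq:run} with $u=M+1$. Apply Lemma~\ref{lem:restart} with $\gamma_0=1/(2(M+1))$.

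\emph{(c)} Let $\mu=(2\theta)^{1/(4M)}<1$, and take $\gamma=1-\mu^2$ and $\tau=\mu/(1+\mu)$. Then $\beta=\mu^2$ and $\lambda=\mu$. If $d_i\le4M-1$, then $\tau\lambda^{d_i}\ge\mu^{4M}/2=\theta$, so the $i$th factor in \eqref{eq:product} equals $1$. Since $\sum_{i\in G}d_i\le ML$, at most $L/4$ members of $G$ have $d_i\ge4M$, and their factors are at least $\beta$. With $h=0$ we get $\mu^{2k+L/2}\le N\mu^L$. That is, $L\le4k+2\ln N/\ln(1/\mu)$, as claimed.
\end{proof}

\subsection{Proof for Theorem \ref{thm:lower}}\label{sec:proof-lower}

The adversary plays a fixed sequence of rounds. Each round has its own set $X$ of new questions, and each expert $e$ is assigned in advance a subset $X_e\subseteq X$ of size $M$. The adversary teaches all of $X$ and then evaluates some questions from $X$, so it is sequential.

We choose $v_e$ so that questions of later rounds outrank those of earlier rounds, and so that within a round $X_e$ outranks $X\setminus X_e$. Then $e$ holds exactly $X_e$ throughout the evaluations of the round. We use two kinds of round.

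\paragraph{Narrow rounds:}
Here $X$ is a copy of $\mathbb Z_{B+1}$. Each expert has a label $x\in\mathbb Z_{B+1}$, and $X_e$ consists of everything outside the window $\{x,x+1,\ldots,x+s-1\}$. After the teaching steps the learner lacks some fact of $X$, and the adversary evaluates one such fact. The learner makes one mistake, and exactly $s$ of the $B+1$ labels are wrong.

\paragraph{Wide rounds:}
These are the rounds of \citet{BM22}. The set $X$ consists of $r$ disjoint blocks of size $M$. Each expert has a label in $\{1,\ldots,r\}$, and $X_e$ is the corresponding block. After the teaching steps, there is a block of which the learner holds at most $B/r\le M/2$ facts. The adversary evaluates each missing fact of that block once. The learner cannot acquire any of these before it is evaluated, so it makes at least $M/2$ mistakes. Experts with the label of that block make none.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
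An expert is specified by its string of labels. It suffices to use at most $N$ experts, since we may add copies.

\emph{(a)} Let $m=\min\{N,\lfloor\rho\rfloor\}$. Play $mk$ narrow rounds with $m$ experts whose labels are constantly $0,s,\ldots,(m-1)s$. Since $ms\le B+1$, their windows are disjoint. So at most one of them errs in each round, and one of them errs at most $k$ times in all.

For the second quantity, play $\lfloor\log_rN\rfloor$ wide rounds with one expert for every string of labels. One of these experts never errs.

\emph{(b)} Play $\lceil\rho k\rceil$ narrow rounds with the $B+1$ constant strings. Their average number of mistakes is $\lceil\rho k\rceil/\rho<k+1$, so one of them errs at most $k$ times.

\emph{(c)} Let $\ell=\lfloor\rho k+\frac\rho2\sqrt{\theta k\ln N}\rfloor$. We claim that there is a set $\mathcal C\subseteq\mathbb Z_{B+1}^\ell$ of at most $\sqrt N$ strings such that, whichever questions are evaluated in $\ell$ narrow rounds, some string in $\mathcal C$ errs at most $k$ times.

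Given the claim, play $\ell$ narrow rounds followed by $m=\lfloor\frac12\log_rN\rfloor$ wide rounds, with the experts $\mathcal C\times\{1,\ldots,r\}^m$. There are at most $N$ of them, and one errs at most $k$ times. The learner makes at least $\ell+mM/2$ mistakes, as required.

We now prove the claim. If $\ell\le\rho k$, the $B+1\le\sqrt N$ constant strings suffice, as in (b). So assume that $\ell>\rho k$, and fix a sequence of evaluated questions. The number of mistakes of a uniformly random string is binomial with parameters $\ell$ and $p=1/\rho$. Let $\pi$ be the probability that it equals $k$. A binomial variable with parameters $\ell$ and $k/\ell$ has mode $k$, and so takes that value with probability at least $1/(\ell+1)$. Comparing the two probabilities gives
\[
\pi\ge\frac{\exp(-\ell D(k/\ell\,\|\,p))}{\ell+1},
\qquad\text{where } D(z\,\|\,p)=z\ln\frac zp+(1-z)\ln\frac{1-z}{1-p}.
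\]
From $\ln x\le x-1$ we get $D(z\,\|\,p)\le(z-p)^2/(p(1-p))$. As $1-p=\theta$,
\[
\ell D(k/\ell\,\|\,p)\le\frac{(\ell-\rho k)^2}{\rho\theta\ell}\le\frac{(\ell-\rho k)^2}{\rho^2\theta k}\le\frac{\ln N}4 .
\]
Hence $\pi\ge N^{-1/4}/(\ell+1)$.

Draw $\lfloor\sqrt N\rfloor\ge\sqrt N/2$ strings independently and uniformly. By a union bound over the $(B+1)^\ell$ sequences of questions, the probability that they fail to form a valid set $\mathcal C$ is at most
\[
\exp\Bigl(\ell\ln(B+1)-\frac{N^{1/4}}{2(\ell+1)}\Bigr).
\]
To see that this is less than $1$, put $Y=(B+1)(k+1)\ge4$. Since $\rho\le B+1$ and $\ln N\ge4$, we have $\ell+1\le Y(1+\frac12\sqrt{\ln N})\le Y\sqrt{\ln N}$. Also $\ln(B+1)\le Y/2$. Finally, $N\ge Y^{24}\ge4^{24}$ gives $Y^3\le N^{1/8}$ and $\ln N<N^{1/8}$. Therefore
\[
2\ell(\ell+1)\ln(B+1)\le Y^3\ln N<N^{1/4},
\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
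\emph{(a)} Since $B\le NM/2$, we have $2\le r\le N$, so $\lfloor\log_rN\rfloor\ge\frac12\log_rN$. Also $r\le(2B/M)^2$ and $\lfloor\rho\rfloor\ge\rho/2$. The lower bound now follows from Theorem~\ref{thm:lower}(a).

For the upper bound, suppose first that $B\le4M$, so that $\log(2B/M)=\Theta(1)$. If $\rho\le N$, use Theorem~\ref{thm:oracle}(a) with $\gamma=1/(2s)$. If $N<\rho$, then $N\le B+1$ and we use Theorem~\ref{thm:oracle}(c). Suppose next that $B>4M$. Then $\ln((B+1)/(2M))\ge\frac13\ln(2B/M)$, and we use Theorem~\ref{thm:oracle}(d).

For value-based experts, $B\ge(1+\delta)M$ implies $\rho\le1+1/\delta$. Use Theorem~\ref{thm:value}(a) with $\gamma=1/(2M)$ if $B\le4M$, and Theorem~\ref{thm:value}(c) otherwise.

\emph{(b)} Combine Theorem~\ref{thm:lower}(b) with Theorem~\ref{thm:oracle}(b), or with Theorem~\ref{thm:value}(b) in the value-based case.

\emph{(c)} The upper bound is Theorem~\ref{thm:oracle}(b). For the lower bound use Theorem~\ref{thm:lower}(c), where $\theta\ge1/(c+1)$ and $r\le2c+1$. Since $r\le2B\le(B+1)(k+1)$, we have $\lfloor\frac12\log_rN\rfloor\ge12$. So the second term there is of order $M\log N$, even after subtracting the loss of at most $1$ from the first floor.
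\end{proof}

\end{document}
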